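\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\newcommand{\sts}{\mathcal S}
\newcommand{\AAA}{\mathcal A}
\newcommand{\N}{\mathbb N}
\newcommand{\Nz}{\mathbb N_0}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\HH}{\mathsf H}
\newcommand{\Let}{\coloneqq}
\newcommand{\ind}[1]{\mathbf 1_{#1}}
\newcommand{\dd}{\mathrm d}
\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{assumption}[equation]{Assumption}
\newtheorem{remark}[equation]{Remark}
\setlist[enumerate]{label={\rm(\roman*)},leftmargin=*}

\title[A countdown inequality and sharp excursion bounds]{A Countdown Inequality and Sharp Excursion Bounds for Discrete-Time Stochastic Hybrid Systems}
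\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider hybrid processes that follow a time-homogeneous Markov chain inside a safe set and a possibly inhomogeneous one, restarted at each exit, outside it. Chatterjee and Pal bound $\sup_t\EE[V(X_t)]$ when one summable sequence controls the mean of $V$ along every excursion. We ask what happens when this sequence, taken nonincreasing, may depend on the state from which the process leaves. If the safe set is countable and the sequences have sums at most $b_1\ge b_2\ge\cdots$, the worst case is $\sum_k b_k/k$, up to an additive $3b_1/2$ and terms from the safe set and the initial state. For a general safe set and sums at most one, the answer depends on the largest number $N$ of messages that one step of the interior noise can carry with total error at most $1/2$. For a noise model supported in the safe set, all processes driven by it are $L_1$-bounded if and only if $N<\infty$. Under a fixed bound on the mean return time, the worst case is $\log N+O(\log\log N)$. We apply these results to subgeometric drift conditions, to the Pemantle--Rosenthal endpoint for hybrid processes with $N<\infty$, and to randomly switched queues.
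\end{abstract}

\maketitle

\section{Introduction}

A controlled system with unbounded noise keeps leaving any bounded safe set $K$, and a recovery strategy keeps bringing it back. Chatterjee and Pal \cite{CP} model this by a process that follows a time-homogeneous chain $Y$ in $K$, and a fresh copy of a possibly inhomogeneous chain $Z$ during each excursion. They show that a function $V$ of the state is bounded in $L_1$ if a suitable supermartingale dominates $V/\theta(t)$ along excursions, where the weights $\theta(t)$ are summable. The same weights must serve for every state from which the process can leave $K$. Their proof does not use the homogeneity of $Y$. We ask whether homogeneity allows each state to have its own weights, and at what price.

Two examples show why this matters. The first is the subgeometric drift condition of \cite{DFMS}, which \cite{CP} mentions as a possible source of supermartingales. Outside $K$ a function $W$ decreases in mean by $V=\phi(W)$ at each step, with $\phi$ concave. The expected sum of $V$ over an excursion is then bounded, and so are the time averages of $\EE[V(X_t)]$. However, different exits may spend this budget on different time scales. For $\phi(w)=w^\alpha$ with $0<\alpha<1$, the common weights supplied by the drift condition are of order $1/t$, which is just not summable.

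The second example is a queue whose increments have conditional mean at most $-a$ and conditional variance at most $s^2$. For independent and identically distributed increments, Kingman's bound $s^2/(2a)$ holds for the mean workload \cite{Kin}. For general adapted increments there is no bound at all. Pemantle and Rosenthal \cite[\S3]{PR} give a counterexample, due to the following mechanism: large jumps are scheduled long before a deadline and small ones shortly before it, so that all of them are felt at the deadline. A queue whose increments are governed by a Markov chain with $n$ modes lies between these two cases.

In both examples, a large value of $\EE[V(X_T)]$ requires the system to count down to $T$. A homogeneous chain must keep the count in its state. If $K$ has $n$ points, one might assign a different time scale to each and hope to gain a factor $n$. We prove that the gain is at most $2+\log n$, however the excursions are timed, and that $\log n$ is attained. For an arbitrary safe set, the role of $n$ is played by the size of the largest reliable code for one step of $Y$.

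The earlier uniform bounds that we know are of two kinds. Those of the first kind sum a worst-case estimate over the last visit to $K$. They include \cite{CP}, the moment bounds of \cite{PR} and their extensions \cite{GCLK,GC}, and the condition $\sum_t1/r(t)<\infty$ on return times in \cite{AF}. They need no homogeneity, but they stop short of the critical exponent. Lemma~8 of \cite{CGL} instead dominates all exit laws by one measure, at a cost linear in the domination constant. Bounds of the second kind come from ergodic theorems \cite[Chapter~14]{MT}. They reach the critical exponent for irreducible chains with petite $K$, but depend on how the chain mixes. Our bounds reach that exponent and involve no irreducibility, aperiodicity or mixing time. A related use of maximal inequalities is made by Norris, Peres and Zhai \cite{NPZ}. They study $\sum_y\sup_tP^t(x,y)$, which is the mass of the least dominating measure in Theorem~\ref{t:count} below, and bound it for reversible chains in terms of the stationary law.

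The main results, Theorems~\ref{t:countable} and~\ref{t:noise}, are stated in \S\ref{s:cost}. Both rest on an inequality for arbitrary homogeneous chains, proved in \S\ref{s:count}. General safe sets are treated in \S\ref{s:codes}, and matching examples are built in \S\ref{s:clocks}. We return to the two examples above in \S\ref{s:appl}.

\subsubsection*{Notations}
We write $\N=\{1,2,\dots\}$, $\Nz=\N\cup\{0\}$ and $H_n=\sum_{k=1}^n1/k$. Logarithms are natural, and $0\log(1/0)=0$. The mass of a finite measure $\mu$ is $\|\mu\|$, and $\delta_z$ is the point mass at $z$. The minimum $\mu\wedge\lambda$ of two measures satisfies $\|\mu\wedge\lambda\|=\min_F[\mu(F^c)+\lambda(F)]$. The letters $C$ and $C_1$ denote absolute constants, and $C$ may change from line to line.

\section{General results}

\subsection{Weights that Depend on the Exit}\label{s:cost}
Let $\sts$ be a Polish space, $K\subset\sts$ a nonempty Borel set, and $V:\sts\to[0,\infty)$ measurable. Let $X$ be \emph{$(Y,Z)$-hybrid with respect to $K$} in the sense of \cite[\S2.2]{CP}, with $X_0=x_0$. Thus from $x\in K$ it moves by the kernel $P(x,\cdot)$ of $Y$. During an excursion that began $i$ steps ago, it moves by the kernel $Q_i$ that $Z$ uses at time $i$. Every homogeneous Markov chain is of this form.

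Let $\tau_K\Let\inf\{t>0\mid X_t\in K\}$. For $x\in K$ and $j\in\Nz$ define
\[
v(x,j)\Let\EE_x\bigl[V(X_{j+1})\ind{\{\tau_K>j+1\}}\bigr],\qquad
\bar v(x,j)\Let\sup_{i\ge j}v(x,i),\qquad
B(x)\Let\sum_{j\ge0}\bar v(x,j).
\]
We call $B(x)$ the \emph{cost} of $x$, and set $\bar v=0$ and $B=0$ outside $K$.

\begin{assumption}\label{a:main}
The cost $B(x)$ is finite for every $x\in K$, and
\[
c_0\Let\sup_{x\in K}V(x)+\sup_{t\in\Nz}\EE\bigl[V(X_t)\ind{\{X_0,\dots,X_t\notin K\}}\bigr]<\infty .
\]
\end{assumption}

Splitting according to the last visit to $K$, as in \cite{CP}, gives
\begin{equation}\label{e:last}
\EE[V(X_{T+1})]\le c_0+\EE\sum_{t=0}^{T}\bar v(X_t,T-t),\qquad T\in\Nz .
\end{equation}
The hypotheses of \cite{CP} give $v(x,j)\le\beta\theta(j)$ with $\beta$ and $\theta$ independent of $x$. Suppose instead that each $x\in K$ has its own supermartingale, with constant $\beta_x$ and nonincreasing weights $\theta_x$. Then $B(x)\le\beta_x\sum_j\theta_x(j)$. In terms of $\bar v$, the method of \cite{CP} bounds the sum in \eqref{e:last} by $\sum_j\sup_x\bar v(x,j)$. Its time averages are bounded by $\sup_x\sum_j\bar v(x,j)$. The question is the price of exchanging the sum and the supremum.

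\begin{theorem}\label{t:countable}
Let $K=\{x_1,x_2,\dots\}$ be finite or countable, and let $b_1\ge b_2\ge\dots\ge0$ be indexed in the same way.
\begin{enumerate}
\item If Assumption~\ref{a:main} holds and $B(x_k)\le b_k$ for all $k$, then
\[
\sup_t\EE[V(X_t)]\le c_0+\sum_k\frac{b_k}{k}+\frac32\,b_1 .
\]
If $K$ has $n$ points, then also $\sup_t\EE[V(X_t)]\le c_0+(2+\log n)\,b_1$.
\item Suppose that $\sts\setminus K$ is infinite. Among the pairs $(X,V)$ with $c_0=0$ and $B(x_k)\le b_k$ for all $k$, the supremum of $\sup_t\EE[V(X_t)]$ is at least $\sum_kb_k/k$. If this series diverges, then one such pair has $\sup_t\EE[V(X_t)]=\infty$.
\end{enumerate}
\end{theorem}

For instance, the costs $b_k=1/\log^2(k+1)$ guarantee $L_1$-boundedness although they are far from summable. For a general safe set we fix the noise and leave the controller free to choose, at each state, one of the available transition laws.

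\begin{defn}
Let $\AAA$ be a nonempty family of probability measures on $\sts$. The process $X$ is \emph{driven by $\AAA$} if for every $x\in K$ there is $\mu\in\AAA$ with $P(x,\cdot)\ge\frac12\mu$. An \emph{$n$-code} consists of $\mu_1,\dots,\mu_n\in\AAA$ and disjoint Borel sets $D_1,\dots,D_n$ such that $\sum_i\mu_i(D_i^c)\le\frac12$. We let $N(\AAA)\in\N\cup\{\infty\}$ be the supremum of the sizes of codes.
\end{defn}

One may always take $\AAA=\{P(x,\cdot)\mid x\in K\}$, and then $N(\AAA)\le|K|$. The factor $\frac12$ in $P(x,\cdot)\ge\frac12\mu$ leaves room for exits when the members of $\AAA$ are supported in $K$.

\begin{theorem}\label{t:noise}
Let $N\Let N(\AAA)$.
\begin{enumerate}
\item If $X$ is driven by $\AAA$, Assumption~\ref{a:main} holds, $N<\infty$, and $B\le b$ on $K$, then
\[
\sup_t\EE[V(X_t)]\le c_0+b\,(2\log N+5).
\]
\item If in addition $\EE_x[\tau_K]\le R$ for all $x\in K$, then
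\[
\sup_t\EE[V(X_t)]\le c_0+b\,\bigl(\log N+\log\log(eN)+4\log R+C\bigr).
\]
\item Suppose that every member of $\AAA$ is concentrated on $K$ and that $\sts\setminus K$ is infinite. Consider the pairs $(X,V)$ driven by $\AAA$ with $c_0=0$, $B\le1$, and $\EE_x[\tau_K]\le2$ on $K$. If $N<\infty$, the supremum of $\sup_t\EE[V(X_t)]$ over these pairs is at least
\[
\log N-\log\log(eN)-1 .
\]
If $N=\infty$, then one such pair has $\sup_t\EE[V(X_t)]=\infty$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) determine the worst case to first order for every such noise model. We do not know whether the leading constant $2$ in (i) can be lowered to $1$ without a bound on the return times.

\subsection{A Countdown Inequality}\label{s:count}
Let $\xi$ be a time-homogeneous Markov chain on a Polish space $E$. A \emph{profile on $A\subset E$} is a measurable function $g:E\times\Nz\to[0,1]$ such that $g(x,\cdot)$ is nonincreasing and $\sum_jg(x,j)\le\ind A(x)$ for every $x$. Given a profile, put
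\[
G(x,T)\Let\EE_x\sum_{t=0}^Tg(\xi_t,T-t).
\]
The numbers $w_l=l\,(g(x,l-1)-g(x,l))$, $l\in\N$, are nonnegative, have sum at most one, and satisfy $g(x,j)=\sum_{l>j}w_l/l$. Hence every bounded nonnegative sequence $(y_j)$ satisfies
\begin{equation}\label{e:mix}
\sum_{j\ge0}g(x,j)\,y_j\le\sup_{l\in\N}\frac1l\sum_{j<l}y_j .
\end{equation}

For a hybrid process we take $\xi_t=(X_t,i_t)$, where $i_t$ is the age of the current excursion and $i_t=0$ on $K$. This is a homogeneous chain on $E=\sts\times\Nz$. We identify $\sts$ with $\sts\times\{0\}$. The transition law of $\xi$ from $x\in K$ is then $P(x,\cdot)$, and we write $P$ for the whole kernel of $\xi$. If $B\le b$ with $b>0$, then $\bar v/b$ is a profile on $K$.

The first lemma says that a chain started from a fixed state gains little against a deadline that is spread out. It uses the classical one-sided maximal inequality of Hardy and Littlewood \cite{HL}, whose short proof we include.

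\begin{lemma}\label{l:deadline}
Let $f:\Nz\to[0,c]$ vanish outside $\{0,\dots,h-1\}$, and let $p=\sum_jf(j)$. For every profile and every $x\in E$,
\[
\sum_jf(j)\,G(x,j)\le p\Bigl(1+\log\frac{ch}{p}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $f^*(r)\Let\sup_{l\in\N}\frac1l\sum_{i<l}f(r+i)$. By \eqref{e:mix},
\[
\sum_jf(j)G(x,j)=\sum_{r<h}\EE_x\sum_{i\ge0}g(\xi_r,i)f(r+i)\le\sum_{r<h}f^*(r).
\]
Fix $u>0$. The least $r$ with $f^*(r)>u$ is the left endpoint of an interval on which $f$ has average greater than $u$. Repeat this choice to the right of that interval. We obtain disjoint intervals that cover $\{f^*>u\}$ and have total length at most $p/u$. Since $f^*\le c$ and $p\le ch$,
\[
\sum_{r<h}f^*(r)\le\int_0^c\min(h,p/u)\,\dd u=p+p\log(ch/p).\qedhere
\]
\end{proof}

\begin{theorem}[Countdown inequality]\label{t:count}
Let $\xi$ have any initial law, and let $g$ be a profile on a Borel set $A$. Suppose that $m$ is a measure on $A$ such that $\PP(\xi_t\in D)\le m(D)$ for all Borel $D\subset A$ and all $t\le T$. If $m(A)\le M$ and $M\ge1$, then
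\[
\EE\sum_{t=0}^Tg(\xi_t,T-t)\le2+\log M .
\]
\end{theorem}

Taking for $m$ the counting measure, and using \eqref{e:mix}, we can restate a special case as follows. For any homogeneous chain and any $n$ states $x_1,\dots,x_n$,
\[
\sum_{k=1}^n\ \max_{1\le l\le T+1}\ \frac1l\sum_{j<l}\PP(\xi_{T-j}=x_k)\le2+\log n .
\]
The corresponding sum of \emph{forward} averages $\frac1l\sum_{j<l}\PP(\xi_j=x_k)$ can be arbitrarily close to $n$. It suffices that the chain visit the states in order, with rapidly increasing mean holding times.

\begin{proof}[Proof of Theorem~\ref{t:count}]
Let $u_t$ be the density of the law of $\xi_t$ on $A$ with respect to $m$, with $u_t=0$ for $t<0$. Let $h(x)$ be the least $l\le T+1$ that maximizes $\frac1l\sum_{j<l}u_{T-j}(x)$. The quantity to be bounded is
\[
S\Let\int_A\sum_jg(x,j)\,u_{T-j}(x)\,m(\dd x).
\]
By \eqref{e:mix}, it does not decrease if $g$ is replaced by the profile $\ind A(x)\ind{\{j<h(x)\}}/h(x)$. We make this replacement.

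Put $q_t=g(\xi_t,T-t)$ and $\omega_t=q_t\prod_{s<t}(1-q_s)$. If each time $t$ is marked with probability $q_t$, then $\omega_t$ is the conditional probability that $t$ is the first mark. We have $\sum_{t\le T}\omega_t\le1$ and $q_t=\omega_t+q_t\sum_{s<t}\omega_s$. The Markov property therefore gives
\begin{equation}\label{e:firstmark}
S\le1+\sum_{s=0}^T\EE\bigl[\omega_s\,G(\xi_s,T-s)\bigr].
\end{equation}
For $j\le T$, let $f(x,j)$ be the density of the measure $\EE[\omega_{T-j};\,\xi_{T-j}\in\dd x]$ with respect to $m$. Since $\omega_t\le q_t$ and $u_t\le1$, we may take $f(x,j)\le\ind{\{j<h(x)\}}/h(x)$. Let $p(x)=\sum_jf(x,j)$, so that $\bar p\Let\int p\,\dd m\le1$. By Lemma~\ref{l:deadline} with $ch=1$ and Jensen's inequality, the sum in \eqref{e:firstmark} equals
\[
\int_A\sum_jf(x,j)G(x,j)\,m(\dd x)\le\int_Ap\Bigl(1+\log\frac1p\Bigr)\dd m\le\bar p\Bigl(1+\log\frac M{\bar p}\Bigr).
\]
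The last expression increases with $\bar p\in[0,1]$, so it is at most $1+\log M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:countable}(i)]
The bound for $n$ points follows from \eqref{e:last} and Theorem~\ref{t:count} with the counting measure. For the other bound we may assume that $\sum_kb_k/k<\infty$. Then $n(u)\Let\#\{k\mid b_k>u\}$ is finite for $u>0$. Write
\[
\bar v(x,j)=\int_0^{b_1}g_u(x,j)\,\dd u,\qquad g_u(x,j)\Let\ind{\{B(x)>u\}}\frac{\bar v(x,j)}{B(x)} .
\]
Each $g_u$ is a profile on a set of at most $n(u)$ points. Since $2+\log n\le H_n+\frac32$, the sum in \eqref{e:last} has expectation at most
\[
\int_0^{b_1}\Bigl(H_{n(u)}+\frac32\Bigr)\dd u=\sum_k\frac{b_k}k+\frac32\,b_1.\qedhere
\]
\end{proof}

\subsection{General Safe Sets and Codes}\label{s:codes}
Part (i) of Theorem~\ref{t:noise} follows once we find a dominating measure. We use two standard devices: splitting of the kernel as in \cite[Chapter~5]{MT}, and greedy construction of codes as in \cite{Fei}.

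\begin{lemma}\label{l:dom}
Let $\lambda$ be a finite measure such that $\|P(x,\cdot)\wedge\lambda\|\ge\varepsilon>0$ for all $x\in K$. For every initial law $\nu$ there is a measure $m$, with $m(K)\le(1+\|\lambda\|)/\varepsilon$, that dominates the law of $\xi_t$ for every $t$.
\end{lemma}

\begin{proof}
Let $P'(x,\cdot)=\ind K(x)\,(P(x,\cdot)\wedge\lambda)$ and $\tilde P=P-P'$. Since $\nu P^sP'\le\lambda$ for every $s$,
\[
\nu P^t=\nu\tilde P^t+\sum_{s<t}\nu P^sP'\tilde P^{t-1-s}\le(\nu+\lambda)\sum_{r\ge0}\tilde P^r\eqqcolon m .
\]
We have $\varepsilon\ind K\le1-\tilde P1$. Applying $\tilde P^r$ and summing over $r$ gives $\varepsilon\sum_r\tilde P^r\ind K\le1$.
\end{proof}

\begin{lemma}\label{l:disj}
Let $\mu_1,\mu_2,\dots$ be a finite or infinite sequence of probability measures, and let $\lambda_k=\sum_{i<k}\mu_i$. There are disjoint Borel sets $D_k$ with $\sum_k\mu_k(D_k^c)\le\sum_k\|\mu_k\wedge\lambda_k\|$.
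\end{lemma}

\begin{proof}
Choose $F_k$ with $\mu_k(F_k^c)+\lambda_k(F_k)=\|\mu_k\wedge\lambda_k\|$, and let $D_k=F_k\setminus\bigcup_{l>k}F_l$. Then $\sum_k\mu_k(D_k^c)\le\sum_k\mu_k(F_k^c)+\sum_l\lambda_l(F_l)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:noise}(i)]
Choose any $\mu_1\in\AAA$. For as long as possible, choose $\mu_k\in\AAA$ with $\|\mu_k\wedge\lambda_k\|\le1/(2N)$. By Lemma~\ref{l:disj}, $N+1$ such measures would give an $(N+1)$-code. So the procedure stops at a measure $\lambda$ with $\|\lambda\|\le N$ and $\|\mu\wedge\lambda\|>1/(2N)$ for all $\mu\in\AAA$. Lemma~\ref{l:dom} applies with $\varepsilon=1/(4N)$ and gives $m(K)\le8N^2$. The claim follows from \eqref{e:last} and Theorem~\ref{t:count}, because $2+\log8<5$.
\end{proof}

To obtain the sharp constant we show that a state in $K$ rarely locates the time to better than about one part in $N$. Fix $z\in E$ and $h\in\N$. Start $\xi$ from $z$, let $\sigma$ be independent of $\xi$ and uniform on $\{0,\dots,h-1\}$, and put $U=\xi_\sigma$. Let $\rho_x$ be the conditional law of $\sigma$ given $U=x$, and define
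\[
a(\gamma)\Let\PP\bigl(U\in K,\ h\rho_U(\sigma)>\gamma\bigr).
\]

\begin{lemma}\label{l:tail}
If $X$ is driven by $\AAA$ and $N=N(\AAA)<\infty$, then $a(\gamma)^3\le2^{11}N\gamma^{-1}\log\gamma$ for all $\gamma\ge3$.
\end{lemma}

\begin{proof}
Write $a=a(\gamma)$ and $\Delta=2\gamma^{-1}\log\gamma$. We may assume that $a>0$, and then $\gamma<h$. Let $U'=\xi_{\sigma+1}$, and let $\rho'_y$ be the conditional law of $\sigma$ given $U'=y$. We write $\HH$ for Shannon entropy and use its elementary properties \cite{CT}.

\smallskip\noindent\textsf{Step 1.} (One step loses little information about $\sigma$.) Let $\hat\sigma=\sigma+1$ modulo $h$, and put $\hat U=\xi_{\hat\sigma}$ and $\chi=\ind{\{\sigma=h-1\}}$. The pair $(\hat\sigma,\hat U)$ has the law of $(\sigma,U)$, and $\hat\sigma$ is a bijective function of $\sigma$. Hence $\HH(\sigma\mid\hat U)=\HH(\sigma\mid U)$. On $\{\chi=0\}$ we have $\hat U=U'$, and on $\{\chi=1\}$ the value of $\sigma$ is known. Therefore
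\[
\HH(\sigma\mid U')\le\HH(\chi)+\HH(\sigma\mid U',\chi)=\HH(\chi)+\HH(\sigma\mid\hat U,\chi)\le\HH(\chi)+\HH(\sigma\mid U).
\]
Moreover $\HH(\chi)\le h^{-1}\log(eh)\le\gamma^{-1}\log(e\gamma)\le\Delta$.

By homogeneity, $\sigma$ and $U'$ are conditionally independent given $U$. So $\HH(\sigma\mid U')-\HH(\sigma\mid U)$ is the expected relative entropy of $\rho_U$ with respect to $\rho'_{U'}$. Let $d(\rho,\rho')=\max_J|\rho(J)-\rho'(J)|$. Pinsker's inequality gives $2\,\EE[d(\rho_U,\rho'_{U'})^2]\le\Delta$. With $D_x\Let\{y\mid d(\rho_x,\rho'_y)\le a/8\}$, we obtain
\begin{equation}\label{e:err}
\EE\bigl[P(U,D_U^c)\bigr]\le32\Delta/a^2 .
\end{equation}

\smallskip\noindent\textsf{Step 2.} (Many states have different conditional laws.) The set $J_x\Let\{t\mid h\rho_x(t)>\gamma\}$ has at most $h/\gamma$ elements. Since $\EE[\ind K(U)\rho_U(J_U)]=a$, the event $\{U\in K,\ \rho_U(J_U)\ge a/2\}$ has probability at least $a/2$. By \eqref{e:err} and Markov's inequality, the set
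\[
F\Let\bigl\{x\in K\bigm|\rho_x(J_x)\ge a/2,\ P(x,D_x^c)\le128\Delta/a^3\bigr\}
\]
satisfies $\PP(U\in F)\ge a/4$. For a fixed $x\in F$ we have $\EE[\rho_U(J_x)]=|J_x|/h\le1/\gamma$. Consequently
\begin{equation}\label{e:ball}
\PP\bigl(d(\rho_U,\rho_x)\le a/4\bigr)\le\PP\bigl(\rho_U(J_x)\ge a/4\bigr)\le\frac4{a\gamma}.
\end{equation}

\smallskip\noindent\textsf{Step 3.} (These states form a code.) If $a^2\gamma\le16N$, the assertion holds because $a^3\le a^2$. Otherwise $N\cdot4/(a\gamma)<a/4$. By \eqref{e:ball} we can then choose successively $N+1$ points of $F$ whose laws $\rho_x$ are at mutual distances greater than $a/4$. Their sets $D_x$ are disjoint. For each of these points choose $\mu\in\AAA$ with $\mu\le2P(x,\cdot)$, so that $\mu(D_x^c)\le256\Delta/a^3$. There is no $(N+1)$-code, so $256(N+1)\Delta/a^3>\frac12$. Hence $a^3\le2^{10}N\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:noise}(ii)]
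Let $\Gamma=3R^4N\log(eN)$; note that $R\ge1$. For $k\in\Nz$ we have $\log(2^k\Gamma)\le C(k+1)R\log(eN)$. Lemma~\ref{l:tail} thus gives, for every $z$ and $h$,
\begin{equation}\label{e:tailsum}
\sum_{k\ge0}a(2^k\Gamma)\le\frac CR\sum_{k\ge0}\bigl((k+1)2^{-k}\bigr)^{1/3}\le\frac{C_1}R .
\end{equation}
Put $L=\log\Gamma+5+2C_1$, and let $g$ be a profile on $K$. By \eqref{e:last} it suffices to prove that $G(z,T)\le L$ for all $z$ and $T$. We use induction on $T$. The case $T=0$ is clear. If $T\ge1$ and $z\notin K$, then $G(z,T)=\EE_z[G(\xi_1,T-1)]\le L$.

Now let $z\in K$. Take $h=\lfloor T/2\rfloor+1$, so that $T+1\le2h\le T+2$. Define $\sigma$ and $U$ as above, and let $q=\PP(U\in K)$. The expected number of visits to $K$ before time $h$ is $qh$. The return times that follow these visits add up to at least $h$, and each has conditional mean at most $R$. Hence $q\ge1/R$. We split $G(z,T)$ into three terms:
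\[
\EE_z\sum_{t<\sigma}g(\xi_t,T-t)+\EE\bigl[G(U,T-\sigma)\ind{\{U\notin K\}}\bigr]+\EE\bigl[G(U,T-\sigma)\ind{\{U\in K\}}\bigr].
\]
For $t<h$ we have $g(\xi_t,T-t)\le\ind K(\xi_t)/(T-t+1)\le\ind K(\xi_t)/h$, so the first term is at most $q$. The event $\{U\notin K\}$ forces $\sigma\ge1$, so the second term is at most $(1-q)L$ by induction.

For the third term, condition on $U=x$. Let $f_0$ be the restriction of $\rho_x$ to $\{h\rho_x\le\Gamma\}$. For $k\ge1$, let $f_k$ be its restriction to $\{2^{k-1}\Gamma<h\rho_x\le2^k\Gamma\}$. Denote the mass of $f_k$ by $p_k(x)$. Apply Lemma~\ref{l:deadline} to $j\mapsto f_k(T-j)$ on $\{0,\dots,T\}$, and use the inequality $p\log(2^{-k}/p)\le2^{-k}$. This gives
\begin{align*}
\sum_t\rho_x(t)G(x,T-t)&\le\sum_{k\ge0}p_k(x)\Bigl(1+\log\frac{2^{k+1}\Gamma}{p_k(x)}\Bigr)\\
&\le\log\Gamma+4+2\sum_{k\ge0}k\,p_k(x).
\end{align*}
By \eqref{e:tailsum},
\[
\EE\Bigl[\ind K(U)\sum_kk\,p_k(U)\Bigr]=\sum_{k\ge0}a(2^k\Gamma)\le\frac{C_1}R\le C_1q .
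\]
The third term is therefore at most $q(\log\Gamma+4+2C_1)=q(L-1)$. Adding the three bounds gives $G(z,T)\le L$.
\end{proof}

\subsection{A Class of Clocks}\label{s:clocks}
The lower bounds use the scheduling of jumps from \cite[\S3]{PR}, with the time stored in a code.

\begin{lemma}\label{l:clock}
Suppose that $\sts\setminus K$ is infinite. Let $I$ be $\{1,\dots,n\}$ or $\N$. For $i\in I$, let $\mu_i$ be probability measures on $K$, let $D_i\subset K$ be disjoint nonempty Borel sets, and let $h_i\in\N$ and $\beta_i\ge0$. For each $\eta\in(0,\frac12]$ there is a pair $(X,V)$ driven by $\{\mu_i\}$ with the following properties: $c_0=0$, $\EE_x[\tau_K]\le2$ on $K$, $B=\beta_i$ on $D_i$, $B=0$ elsewhere, and for every $T$,
\[
\EE[V(X_T)]\ge\Bigl(1-\eta-\sum_{i\in I}\mu_i(D_i^c)\Bigr)\sum_{i\in I:\ i\le T<i+h_i}\frac{\beta_i}{h_i}.
\]
\end{lemma}

\begin{proof}
Choose distinct points $z_i\notin K$, and put $\eta_i=\eta2^{-i}/h_i$. For $x\in D_i$ let
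\[
P(x,\cdot)=(1-\eta_i)\mu_{i+1}+\eta_i\delta_{z_i},
\]
where $\mu_{n+1}\Let\mu_n$ if $I$ is finite. Let $P(x,\cdot)=\mu_1$ at the other points of $K$. Started at $z_i$, the chain $Z$ remains there for $h_i$ time instants and then enters $K$. From any other point it enters $K$ at once. Let $V(z_i)=\beta_i/(\eta_ih_i)$, let $V=0$ elsewhere, and take $x_0\in D_1$.

For $x\in D_i$ we have $v(x,j)=\ind{\{j<h_i\}}\beta_i/h_i$ and $\EE_x[\tau_K]=1+\eta_ih_i$. Let $A_i$ be the event that $X_{k-1}\in D_k$ for all $k\le i$ and $X_i=z_i$. These events are disjoint, and $\PP(A_i)\ge\eta_i\bigl(1-\eta-\sum_k\mu_k(D_k^c)\bigr)$. On $A_i$ we have $X_T=z_i$ whenever $i\le T<i+h_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:countable}(ii)]
Let $0=n_0<n_1<\cdots$ be a finite or infinite sequence, not exceeding $|K|$. For $n_{l-1}<i\le n_l$ put $h_i=n_l+1-i$ and $k=n_{l-1}+h_i$. Take $D_i=\{x_k\}$, $\mu_i=\delta_{x_k}$ and $\beta_i=b_k$. As $i$ runs through a block, $k$ runs through the same block in reverse order, and $h_i\le k$. Lemma~\ref{l:clock} gives
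\[
\EE[V(X_{n_l})]\ge(1-\eta)\sum_{n_{l-1}<k\le n_l}\frac{b_k}k .
\]
A single block and $\eta\to0$ prove the first assertion. If the series diverges, choose the blocks so that the $l$-th block sum exceeds $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:noise}(iii)]
Suppose first that $N<\infty$. Put $\ell=\log(eN)$ and $n=\lceil N/\ell\rceil$. From an $N$-code keep the $n$ pairs $(\mu_i,D_i\cap K)$ with the smallest errors. Their total error is at most $n/(2N)$. Apply Lemma~\ref{l:clock} with $\beta_i=1$, $h_i=n+1-i$ and $T=n$, and let $\eta\to0$. The supremum is at least $(1-n/(2N))H_n$. Now $H_n\ge\log(N/\ell)$. Also $H_n\le\ell\le N$, so $nH_n/(2N)\le\frac12(1+\ell/N)\le1$. This proves the bound.

Suppose that $N=\infty$, and let $\lambda$ be any finite measure. In an $n$-code, some index $i$ satisfies $\mu_i(D_i^c)+\lambda(D_i)\le(\frac12+\|\lambda\|)/n$. Hence $\inf_{\mu\in\AAA}\|\mu\wedge\lambda\|=0$. By Lemma~\ref{l:disj} we can therefore choose $\mu_1,\mu_2,\ldots\in\AAA$ and disjoint sets $D_i\subset K$ with total error at most $\frac14$. Take $\eta=\frac14$ and $\beta_i=1$, and let $h_i=n_l+1-i$ on blocks $n_{l-1}<i\le n_l$ of length $l$. Then $\EE[V(X_{n_l})]\ge\frac12H_l$.
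\end{proof}

\begin{remark}
Let $K$ have $n$ points, with $\sum_jv(x,j)\le1$ for each of them. The last-exit decomposition always gives the bound $c_0+n$, and both of our structural hypotheses are needed to improve on it. If monotonicity is dropped, let $Y$ pass through $x_1,\dots,x_n$ in order, and let a rare exit from $x_i$ incur all of its cost at time $n$. If homogeneity is dropped, let rare excursions from $x_k$ last $L^k$ steps, as in Lemma~\ref{l:clock}, and let $Y$ sit at $x_k$ while $L^{k-1}<T-t\le L^k$. In both cases the mean of $V$ at the deadline can be made arbitrarily close to $n$.
\end{remark}

\section{Application to Drift Conditions and Randomly Switched Queues}\label{s:appl}

\subsection{Drift Conditions at the Critical Exponent}
Under the drift condition of \cite{DFMS}, the monotonicity that we need is automatic.

\begin{corollary}\label{c:drift}
Let $X$ be $(Y,Z)$-hybrid with respect to $K$. Let $W:\sts\to[0,\infty)$ be measurable, and let $\phi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Suppose that $W$ is bounded on $K$, and that
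\[
Q_iW\le W-\phi(W)\ \text{ on }\sts\setminus K\text{ for all }i,\qquad
b\Let\sup_{x\in K}\int_{\sts\setminus K}P(x,\dd z)\,W(z)<\infty .
\]
Then $V=\phi(W)$ satisfies Assumption~\ref{a:main}, with $B\le b$ and $c_0\le\sup_KV+V(x_0)$. In particular, if $K$ has $n$ points, then
\[
\sup_t\EE\bigl[\phi(W(X_t))\bigr]\le\sup_K\phi(W)+\phi(W(x_0))+b\,(2+\log n).
\]
\end{corollary}

\begin{proof}
Outside $K$, Jensen's inequality gives $Q_iV\le\phi(Q_iW)\le V$. So $V(X_t)$, killed on entering $K$, is a supermartingale during each excursion. This bounds $c_0$ and shows that $\bar v=v$. Summing the drift inequality along an excursion gives $\sum_jv(x,j)\le b$.
\end{proof}

The order $b\log n$ is attained for each $\phi(w)=w^\alpha$ with $0<\alpha<1$ and each $b>0$. Let $K=\{x_1,\dots,x_n\}$, with $W=0$ there, and let the exterior be $[1,\infty)$, with $W(z)=z$. Let $Z$ move from $z$ to $z-z^\alpha$, or into $K$ if this number is less than one. Put $y_k=(2k)^{1/(1-\alpha)}$, and fix $k_0\ge2$ with $\sum_{k\ge k_0}b/y_k\le\frac12$. From $x_k$ with $k\ge k_0$, let $Y$ exit to $y_k$ with probability $b/y_k$ and move to $x_{k-1}$ otherwise. The remaining states are absorbing. Start from $x_n$. An excursion launched from $x_k$ is at time $n$ still at least $y_k-ky_k^\alpha=y_k/2$. Hence
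\[
\EE[V(X_n)]\ge\frac12\sum_{k=k_0}^n\frac b{y_k}\Bigl(\frac{y_k}2\Bigr)^\alpha\ge\frac b8\log\frac n{k_0}.
\]

\begin{remark}
The motivating example of \cite{CP} has additive Gaussian noise. Suppose that $K\subset\R^d$ and that $P(x,\cdot)$ is normal with covariance $s^2I$ and a mean of norm at most $r$, which may depend on $x$ in any measurable way. The supremum of these densities has integral at most $C_d(1+r/s)^d$, where $C_d$ depends only on $d$. Lemma~\ref{l:dom} applies with $\varepsilon=1$. So if $B\le b$, then $\sup_t\EE[V(X_t)]\le c_0+b\,(d\log(1+r/s)+C_d')$.
\end{remark}

Pemantle and Rosenthal \cite[Theorem~1]{PR} consider adapted sequences with negative drift and increments conditionally bounded in $L_p$, $p>2$. They bound all moments of order less than $p-1$, and this range is sharp in their setting. For hybrid processes with finite $N$, the endpoint is recovered.

\begin{corollary}
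Let $p>1$ and $a,J,M>0$. Let $F:\sts\to[0,\infty)$ be measurable, and let $X$ be hybrid with respect to $K=\{F\le J\}$, with $x_0\in K$. Suppose that every transition satisfies $\EE[|F(X_{t+1})-F(X_t)|^p\mid\xi_t]\le M$, and that $\EE[F(X_{t+1})-F(X_t)\mid\xi_t]\le-a$ outside $K$. If $X$ is driven by a family with code number $N<\infty$, then
\[
\sup_t\EE\bigl[F(X_t)^{p-1}\bigr]\le c\,(1+\log N),
\]
where $c$ depends only on $p,a,J,M$.
\end{corollary}

\begin{proof}
For $y>0$ and $y+u\ge0$, Taylor's formula gives
\[
(y+u)^p\le y^p+py^{p-1}u+c_p\bigl(|u|^p+\ind{\{p>2\}}y^{p-2}u^2\bigr).
\]
Take $W=(F+\ell)^p$. If $\ell$ is large in terms of $p,a,M$, the last term has conditional mean at most $\frac12pa\,y^{p-1}$ for all $y\ge\ell$. Corollary~\ref{c:drift} then applies with $\phi(w)=\frac12pa\,w^{1-1/p}$ and $b\le(J+\ell+M^{1/p})^p$. Now use Theorem~\ref{t:noise}(i).
\end{proof}

\subsection{A Transient Bound for Randomly Switched Queues}
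Consider the system
\begin{equation}\label{e:queue}
X_{t+1}=(X_t+\zeta_{t+1})^+,\qquad X_0=0,
\end{equation}
with a mode $I_t\in\{1,\dots,n\}$. Given the past up to time $t$, the law of $(I_{t+1},\zeta_{t+1})$ depends only on $I_t$, and not on $t$. We assume that in every mode $\zeta_{t+1}$ has mean at most $-a<0$ and variance at most $s^2$.

\begin{theorem}
Every such system satisfies
\[
\sup_t\EE[X_t]\le C\,\frac{s^2}a\,(1+\log n).
\]
For fixed $a,s>0$ and $n\to\infty$, there are such systems, with irreducible mode chains, for which $\EE[X_n]\ge(\frac14-o(1))\,(s^2/a)\log n$.
\end{theorem}

\begin{proof}
We may assume that $s>0$. Fix $T\ge1$. Let $d_t$ be $\zeta_t$ minus its conditional mean, with $d_t=0$ for $t\le0$. Iterating \eqref{e:queue} gives
\[
X_T\le\max_{k\ge0}\Bigl(\sum_{j<k}d_{T-j}-ak\Bigr).
\]
For $i\in\Nz$, let the $i$-th block consist of the lags $j$ with $2^i\le j+1<2^{i+1}$, and put $a_i=a2^i$. The variables $d_{T-j}$ of this block, taken in their time order, are martingale differences. Let $M_i^*$ be the largest absolute value of their partial sums. If $2^l\le k<2^{l+1}$, then $\sum_{j<k}d_{T-j}\le2\sum_{i\le l}M_i^*$ and $ak\ge\frac12\sum_{i\le l}a_i$. With $\Phi(u)=\min(u,u^4)$ we have $(u-\frac14)^+\le64\Phi(u)$. Hence
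\[
X_T\le2\sum_i(M_i^*-a_i/4)^+\le128\sum_ia_i\,\Phi(M_i^*/a_i).
\]

We use the following inequality of Burkholder \cite[Theorem~21.1]{Bur}. Let $\Phi$ be continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(2u)\le16\Phi(u)$. Let a martingale have maximal function $M^*$, differences $d_k$, and sum of conditional variances $\Sigma^2$. Then $\EE\,\Phi(M^*)\le C\,\EE\,\Phi(\Sigma)+C\,\EE\,\Phi(\max_k|d_k|)$. In the $i$-th block we have $\Sigma^2\le s^22^i$ and $a_i\ge a(j+1)/2$. Therefore
\[
\EE[X_T]\le C\sum_{i\ge0}\min\Bigl(s2^{i/2},\frac{s^4}{a^32^i}\Bigr)+C\,\EE\sum_{j<T}g(I_{T-1-j},j),
\]
where
\[
g(k,j)\Let\EE\Bigl[\min\Bigl(|d_1|,\frac{d_1^4}{a^3(j+1)^3}\Bigr)\Bigm|I_0=k\Bigr].
\]
The first sum is at most $Cs^2/a$, because its terms decay geometrically on both sides of $2^i=s^2/a^2$. The function $g(k,\cdot)$ is nonincreasing. Since $\int_0^\infty\min(u,u^4/(ay)^3)\,\dd y=3u^2/(2a)$, its sum is at most $3s^2/(2a)$. Theorem~\ref{t:count}, applied to the mode chain with the counting measure, proves the upper bound.

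For the lower bound, let the modes cycle deterministically through $n,n-1,\dots,1$, starting from $n$. Put $p_k=s^2/(4a^2k^2)$ for $k\ge k_0$ and $p_k=0$ otherwise. In mode $k$ let $\zeta=-a+2ak(\chi-p_k)$, where $\chi$ is an independent Bernoulli variable of mean $p_k$. This increment has mean $-a$ and variance at most $s^2$. Given $\eta\in(0,1)$, choose $k_0$ so large that $\sum_kp_k\le\eta$ and $s^2H_k/(2a)\le\eta ak$ for all $k\ge k_0$.

If $\chi=1$ in mode $k$, then the last $k$ increments up to time $n$ add up to at least $ak-s^2H_k/(2a)\ge(1-\eta)ak$. Mode $k$ is the first with $\chi=1$ with probability at least $(1-\eta)p_k$. Hence
\[
\EE[X_n]\ge(1-\eta)^2\sum_{k=k_0}^np_k\,ak\ge(1-\eta)^2\,\frac{s^2}{4a}\log\frac n{k_0}.\qedhere
\]
\end{proof}

\end{document}
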